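# Optimal Query Forgery for Markov Queries under a Separation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—For independent queries, Rebollo-Monedero and Forné found the forgery strategy that minimizes, at a given redundancy, the Kullback–Leibler divergence between a user's traffic and the population's. We solve the problem for a user and a population described by positive Markov chains, under an explicit separation condition: the gaps between the user's relative preferences must dominate the memory of the chains. The condition holds for every memoryless pair, and for all chains near a memoryless pair with distinct likelihood ratios. We obtain the whole privacy-redundancy function in closed parametric form. An online strategy attains it, and no strategy with advance knowledge of the queries does better. We also find the initial slope for every pair of positive chains, and the low-risk part of the curve for stationary ergodic users with a uniformly dominant category.

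**Index Terms**—Isotonic regression, Kullback–Leibler divergence rate, Markov chains, private information retrieval, query forgery.

## I. INTRODUCTION

In 2020, the Pancake system [1] showed that replication and fake accesses can flatten the access frequencies of an encrypted data store at a small constant overhead. Two years later, Oya and Kerschbaum [2] attacked this defense by exploiting the dependence between successive queries. Further attacks based on Markov models have since been evaluated on real query logs [3].

The same weakness affects anyone who hides a search profile among forged queries. A stream can have exactly the population's histogram and still stand out through the order of its queries. The user must therefore decide where to forge as well as what to forge.

### A. State of the Art in Query Forgery

We understand private information retrieval broadly. Its cryptographic forms [4] need the cooperation of the provider, and anonymizing proxies need a trusted intermediary. Forgery needs neither, and is paid for in traffic. It has been analyzed through mutual information [5] and under several adversarial models [6], [7].

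The closest work is that of Rebollo-Monedero and Forné [8]. Given a user distribution $q$, a population distribution $p$ and a fraction $\rho$ of forged queries, their Theorem 4 solves

$$\min_r D\big((1-\rho)q+\rho r\,\|\,p\big) \tag{1}$$

by water filling on the ratios $q_j/p_j$. The minimum vanishes from $\rho=1-\min_j p_j/q_j$ onward. Parra-Arnau, Rebollo-Monedero and Forné [9] added the suppression of authentic items, still at the level of histograms. For dependent queries, [8] suggests using blocks or conditional distributions. Neither device optimizes over the ways of interleaving forged queries with a given authentic sequence.

The minimizer in (1) has the clipped form of Huber's least favorable distributions [10]. Li, Chakraborty and Tewari [11] recently used such clipping, state by state, to find the detection boundary for contaminated Markov sources. In their model the source continues from the contaminated history. A user's interests are unaffected by forged queries, so in our problem the authentic state is hidden and statewise clipping does not apply. Markov requests also appear in ON-OFF privacy [12], where each request is covered by a set of downloads and perfect privacy is required. We know of no earlier exact solution of the interleaving problem with memory.

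### B. Contribution and Organization of the Paper

We extend Theorem 4 of [8] to positive Markov chains satisfying the separation condition (11), and we optimize over all insertion strategies (Theorems 6 and 7). The solution has three classes of categories. Light categories are padded until they follow a tilted population law, and heavy categories are never forged. A single pivot category between them is forged in a way that depends on its count since the last heavy query.

Without separation, the same formula is exact on an initial interval whenever the cheapest category to insert is unique (Proposition 8). If one category is uniformly dominant, the user's memory, of any order, has no effect on the low-risk part of the curve (Proposition 9). We do not determine the whole curve for every pair of chains.

We use several classical tools: censored chains [13], isotonic regression [14], thinning [15], and Birkhoff's cross ratio [16]. Our contribution is the strategy built from them and its matching converse.

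Section II formulates the problem, and Section III interprets the risk measure. Section IV contains the analysis, Section V gives two examples, and Section VI concludes.

## II. FORMAL PROBLEM STATEMENT

Queries take values in $\{1,\dots,n\}$, with $n\ge2$. The authentic queries $X_1,X_2,\dots$ form a stationary Markov chain with transition matrix $Q$ and marginal $q$. The population is a stationary chain with matrix $P$ and marginal $p$, and $P^N$ is its law on words of length $N$. All entries of $Q$ and $P$ are positive. Logarithms are natural.

A *forgery strategy* is a joint law of $X^k$ and an apparent sequence $Y^N$ under which $X^k$ is almost surely a subsequence of $Y^N$. The strategy may be randomized and may inspect all of $X^k$ in advance. Let $F(N,k)$ be the minimum over strategies of the Kullback–Leibler (KL) divergence of the law of $Y^N$ from $P^N$. The *privacy-redundancy function* is

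$$R(\rho)=\lim_{N\to\infty}\frac1N F\big(N,\lceil(1-\rho)N\rceil\big),\qquad 0\le\rho\le1. \tag{2}$$

Theorem 2 shows that the limit exists. Clearly $R(1)=0$ and

$$R(0)=D(Q\|P):=\sum_{x,y}q_xQ(x,y)\ln\frac{Q(x,y)}{P(x,y)}.$$

A strategy is *online* if, on receiving an authentic query, it sends some forged queries and then that query, without knowing the later ones.

For a matrix $A$ and a word $w_0\cdots w_t$, write $A[w_0\cdots w_t]=\prod_{s=1}^tA(w_{s-1},w_s)$. A *cycle* is the possibly empty word $w$ between two consecutive occurrences of $n$, and its *duration* is $|w|+1$. The cycles of the user and of the population are i.i.d., with respective laws

$$\nu(w)=Q[nwn],\qquad \pi(w)=P[nwn].$$

Their mean durations are $1/q_n$ and $1/p_n$, and $D(Q\|P)=q_nD(\nu\|\pi)$.

## III. KL DIVERGENCE RATE AS A MEASURE OF PRIVACY RISK

### A. Entropy-Rate Maximization

If the population is i.i.d. and uniform, the risk is $\ln n$ minus the entropy per query of the apparent sequence. The criterion therefore penalizes predictable order as well as uneven frequencies.

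Consider the *blind* strategy behind (1), which fills each slot independently, with probability $\rho$, with a query drawn from $r$. Its marginal is $s=(1-\rho)q+\rho r$, and

$$\Pr(Y_1=x,Y_2=y)-s_xs_y=(1-\rho)^2q_x\big(Q(x,y)-q_y\big).$$

Against any i.i.d. population, its risk is at least $\frac12I(Y_1;Y_2)$. If the user has memory, this is positive for every $r$ and every $\rho<1$.

### B. Hypothesis Testing

An attacker deciding whether a sequence comes from the user or from the population can use any statistic that insertions cannot lower. We call a positive function $G$ on words a *score* if $G(\omega)\le G(\omega')$ whenever $\omega$ is a subsequence of $\omega'$.

**Lemma 1 (Scores):** Let $G$ be a score and let $\lambda>0$. Suppose that the mean of $G$ under $P^N$ is at most $C\lambda^{-N}$ for all $N$, and that $k^{-1}\ln G(X^k)\to\varphi$ in probability. Then, for $\rho<1$, the lower limit in (2) is at least $\ln\lambda+(1-\rho)\varphi$.

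*Proof:* Decide for the user when $\ln G(Y^N)\ge k(\varphi-\varepsilon)$. Since $G(Y^N)\ge G(X^k)$, the false-negative probability $e_1$ tends to zero, uniformly over strategies. By Markov's inequality, the false-positive probability satisfies $e_2\le C\lambda^{-N}e^{-k(\varphi-\varepsilon)}$. By data processing [17], the divergence is at least $(1-e_1)\ln(1/e_2)-\ln2$. Divide by $N$, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

We shall check the hypothesis on the mean through

$$\sum_{|\omega|=N}G(\omega)\,\lambda^{N+1}P[n\omega n]\le1. \tag{3}$$

This suffices because $P[n\omega n]\ge c^2P^N(\omega)$, where $c$ is the least entry of $P$.

Whenever the lemma is tight, $R(\rho)$ is also the supremum of the false-positive exponents that an attacker can guarantee, with vanishing false negatives, without knowing the strategy.

## IV. OPTIMAL QUERY FORGERY

### A. Monotonicity and Convexity

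**Theorem 2:** The limit (2) exists, and $R$ is nonincreasing and convex.

*Proof:* $F(N,k)$ is nondecreasing in $k$, because a supersequence of $X^k$ is also one of $X^{k-1}$.

Apply two strategies, with independent randomness, to consecutive authentic blocks. By the Markov property, their outputs have mutual information at most $\ln n$. Also $P^{N+N'}\ge c\,P^N\otimes P^{N'}$. Hence

$$F(N+N',k+k')\le F(N,k)+F(N',k')+\ln(n/c).$$

Fekete's lemma now gives the limit, which is nonincreasing in $\rho$. Concatenating blocks of two redundancies gives the convexity inequality for rational weights, and monotonicity extends it to real weights. ∎

### B. Regenerative Strategies

Our strategies act on the infinite stream. The next lemma converts them to fixed lengths. It needs only that $X$ be stationary and ergodic, with $q_n>0$.

**Lemma 3 (Regeneration):** Suppose that an insertion procedure never forges $n$, and that its output cycles are i.i.d. with law $\mu$ and mean duration $\ell/q_n$, where $1<\ell<\infty$. Then, at $\rho=1-1/\ell$, the upper limit in (2) is at most $q_nD(\mu\|\pi)/\ell$.

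*Proof:* Let $\tilde Y$ be the output. The probability of a realization of $\tilde Y^N$ is at most the product of $\mu$ over its complete cycles. Almost surely there are $q_nN/\ell+o(N)$ such cycles, and $o(N)$ letters lie outside them. By the strong law, the log-likelihood ratio against $P^N$, divided by $N$, has upper limit at most $q_nD(\mu\|\pi)/\ell$. It is bounded above by $\ln(1/c)$, so Fatou's lemma gives the same bound for its mean.

Define $Y^N$ by following $\tilde Y$ until either $k$ authentic or $N-k$ forged queries have been sent, and then sending only queries of the remaining kind. Counting occurrences of $n$ shows that the $t$-th authentic query has position $\ell t+o(t)$ in $\tilde Y$. Thus, for each $\varepsilon>0$, the first $(1-\varepsilon)N$ letters of $Y^N$ and $\tilde Y^N$ agree with probability tending to one.

The expected Hamming distance between the two words is therefore $o(N)$. Their entropies differ by $o(N)$, by Fano's inequality applied to each coordinate. The means of $\ln P^N$ also differ by $o(N)$, since $P$ is positive. ∎

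### C. Closed-Form Solution

Fix $\lambda\in(0,1]$ and put $M=\lambda P$. For $A\in\{Q,M\}$ and $0\le l<n$, let $L=\{1,\dots,l\}$ and define the censored matrix

$$A_l(x,y)=\sum_{w\in L^*}A[xwy],\qquad\text{that is,}\qquad A_l=A+A_{\cdot L}(I-A_{LL})^{-1}A_{L\cdot}.$$

In particular, $A_0=A$. Write $K_l(x,y)=Q_l(x,y)/M_l(x,y)$.

Choose a *pivot* $i<n$. Categories below $i$ are *light*, and those above $i$ are *heavy*. A *segment* is a word $xwy$ in which $x$ and $y$ are heavy and $w$ has no heavy letter.

Set $a=Q_{i-1}(i,i)$ and $b=M_{i-1}(i,i)$, both in $(0,1)$. For $x\ge i$ and $y>i$, the total $Q$-weight of the words $xwy$ in which $w$ has $m$ pivots and no heavy letter is

$$u_0(x,y)=Q_{i-1}(x,y),\qquad u_m(x,y)=Q_{i-1}(x,i)\,a^{m-1}Q_{i-1}(i,y)\quad(m\ge1).$$

Define $v_m(x,y)$ in the same way from $M$ and $b$. Omitting the arguments, and with $\tau=\max\{1,a/b\}$, define for $m\ge1$

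$$g_0=\inf_{t\ge0}\frac{u_0+\dots+u_t}{v_0+\dots+v_t},\qquad h_m=\frac{u_1}{v_1}\,\tau^{m-1}\min\Big\{1,\frac{1-b}{1-a}\Big\},\qquad g_m=\max\{g_0,h_m\}. \tag{4}$$

The sequence $g$ is positive and nondecreasing. It is the isotonic regression [14] of $u/v$ with weights $v$, but we prove directly what we need.

**Lemma 4 (Pivot counts):**

(i) There is a stochastic kernel $T$ with $\sum_mu_mT(m,m')=g_{m'}v_{m'}$, such that $T(m,m')>0$ only if $m'\ge m$ and $g_{m'}=g_m$.

(ii) $g=u/v$ if and only if $u/v$ is nondecreasing.

(iii) If $a\le b$ and $h_1\le u_0/v_0$, then $g_m=K_i(x,y)$ for all $m$.

*Proof:* Let $U_t$ and $V_t$ be the partial sums of $u$ and $v$, so that $U_\infty/V_\infty=K_i(x,y)$.

Suppose first that $a\ge b$. Then $h_m=u_m/v_m$, which is nondecreasing for $m\ge1$. The differences $d_t=U_t-g_0V_t$ are nonnegative and vanish at some $t^*\le\infty$. For finite $m$ with $1\le m\le t^*$,

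$$\sum_{s=m}^{t^*}(h_s-g_0)v_s=-d_{m-1}\le0,$$

so $h_m\le g_0$. If $t^*$ is finite, $d_{t^*+1}\ge0$ gives $h_m\ge g_0$ for $m>t^*$.

Thus $g_mv_m=u_m$ beyond $t^*$, and there we let $T$ be the identity. On the indices up to $t^*$ we have $g_m=g_0$. There $u$ and $gv$ have equal mass, and the partial sums of $u$ dominate those of $gv$. Their quantile coupling is the required kernel.

If $a<b$, first replace $u_m$ by $\tilde u_m=h_1v_m$ for $m\ge1$, keeping $\tilde u_0=u_0$. This replaces a geometric tail by a stochastically larger one of equal mass. It is realized by upward moves within $\{m\ge1\}$, where $g$ is constant. The ratio $\tilde U_t/V_t$ is monotone in $t$, and $U_t\ge\tilde U_t$ with equality at $t=0$ and $t=\infty$. Hence $\tilde u$ and $u$ give the same $g$. Applying the first case to $\tilde u$ completes (i).

Claim (ii) is immediate from (4). In (iii), with $\tilde u=u$ if $a=b$, the ratio $\tilde U_t/V_t$ is nonincreasing with limit $U_\infty/V_\infty\ge h_1$. ∎

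We next treat the light letters. For $x,y\ge i$, an *$A$-bridge from $x$ to $y$* is a random light word with law $A[xwy]/A_{i-1}(x,y)$. Define

$$\alpha_j(x,z)=\frac{Q_{i-1}(x,j)Q(j,z)}{Q(x,z)},\qquad\beta_j(x,z)=\frac{M_{i-1}(x,j)P(j,z)}{P(x,z)}.$$

We call $(\lambda,i)$ *admissible* if

$$\alpha_j(x,z)\le\beta_j(x,z')\quad\text{for }j<i\le x\text{ and all }z,z', \tag{5}$$

$$g_m(x,j)\,g_{m'}(j,y)\ge g_{m+m'}(x,y)\quad\text{for }x,j,y>i\text{ and }m,m'\ge0. \tag{6}$$

Under (5), let $\Pi(x,z,z')$ be the law of a light word written from right to left as follows. Let $\zeta$ be the letter last written, initially $z'$. Write $j$ with probability

$$\frac{\beta_j(x,\zeta)-\alpha_j(x,z)}{1+\sum_{l<i}\beta_l(x,\zeta)},$$

and stop with the remaining probability.

**Lemma 5 (Padding):** Assume (5), and let $x,y,y'\ge i$. Take a $Q$-bridge from $x$ to $y$. Before each of its letters $z$, insert an independent word with law $\Pi(x,z,z)$. At its end, append an independent word with law $\Pi(x,y,y')$. The result is an $M$-bridge from $x$ to $y'$.

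*Proof:* Splitting according to the last light letter gives

$$Q_{i-1}(x,z)=Q(x,z)\Big(1+\sum_{j<i}\alpha_j(x,z)\Big).$$

Read a $Q$-bridge from right to left, and let $z$ be the letter last read, initially $y$. By this identity, the bridge continues with $j$ with probability $\alpha_j/(1+\sum\alpha)$, and ends with probability $1/(1+\sum\alpha)$. An $M$-bridge has the same description with $\beta$.

Now read the padded word from right to left. Let $z$ be the last authentic letter read and $\zeta$ the last letter of either kind, initially $y$ and $y'$. Evaluate $\alpha$ at $(x,z)$ and $\beta$ at $(x,\zeta)$. Given everything read so far, the next letter is $j$ with probability

$$\frac{\beta_j-\alpha_j}{1+\sum\beta}+\frac{1+\sum\alpha}{1+\sum\beta}\cdot\frac{\alpha_j}{1+\sum\alpha}=\frac{\beta_j}{1+\sum\beta}.$$

This is the rule for an $M$-bridge. ∎

We can now state the strategy. It forges nothing until the first $n$ has been sent. It then stores the last heavy query $x$ and the number $m$ of authentic pivots sent since $x$. Put $\hat x=x$ if $m=0$, and $\hat x=i$ otherwise.

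1. On an authentic query $z\le i$, send a word drawn from $\Pi(\hat x,z,z)$, and then $z$.
2. On an authentic heavy query $y$, draw $m'$ from the kernel $T(m,\cdot)$ of the pair $(x,y)$.
   - If $m'=m$, send a word drawn from $\Pi(\hat x,y,y)$, and then $y$.
   - If $m'>m$, send a word drawn from $\Pi(\hat x,y,i)$, then $m'-m$ forged pivots, and then $y$. Follow each forged pivot by an independent $M$-bridge from $i$ to the next non-light letter.

This strategy is online. Its performance is given by

$$\varphi=\sum_{x,y>i}q_x\sum_{m\ge0}u_m(x,y)\ln g_m(x,y),\qquad\ell=\sum_{x,y>i}q_x\sum_{m\ge0}g_m(x,y)\,\lambda\frac{\partial v_m(x,y)}{\partial\lambda}. \tag{7}$$

Since $g$ is eventually geometric, each inner sum consists of finitely many terms and an arithmetico-geometric tail.

**Theorem 6 (Closed form):** Let $(\lambda,i)$ be admissible. Then

$$R(\rho)\ge\ln\lambda+(1-\rho)\varphi\quad\text{for all }\rho,\qquad\text{with equality at }\rho=1-1/\ell. \tag{8}$$

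At that redundancy, the online strategy above, truncated as in Lemma 3, is optimal among all strategies. Once active, its output continues from a heavy query $x$ with the segment $xwy$ with probability

$$g_m(x,y)\,\lambda^{|w|+1}P[xwy], \tag{9}$$

where $m$ is the number of pivots in $w$.

*Proof:* We first establish (9). After a heavy query $x$, the authentic chain and the strategy start afresh. By Lemma 4(i), the output segment ends in $y$ and has $m'$ pivots with probability $g_{m'}(x,y)v_{m'}(x,y)$.

Given $(m,m',y)$, the authentic light words are independent $Q$-bridges. By Lemma 5, the output light words are independent $M$-bridges. The output segment thus has conditional law $M[xwy]/v_{m'}(x,y)$, which proves (9).

For a word $\omega$, cut $n\omega n$ into segments, and let $G(\omega)$ be the product of their values $g_m(x,y)$. Consider the effect of inserting one letter.

- A light letter leaves $G$ unchanged.
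- A pivot cannot lower $G$, because $g_m$ is nondecreasing in $m$.
- A heavy letter splits a segment and cannot lower $G$, by (6).

Hence $G$ is a score. The sum in (3) is the probability that the process (9), started from $n$, shows $n$ at time $N+1$. So (3) holds.

The score is multiplicative over cycles, and $|\ln G(\omega)|=O(1+|\omega|)$. On average, an authentic cycle contains $q_xu_m(x,y)/q_n$ segments of type $(x,m,y)$. The strong law therefore gives

$$k^{-1}\ln G(X^k)\to q_n\,\mathrm E_\nu\ln G=\varphi.$$

Lemma 1 now yields the inequality in (8), which is trivial at $\rho=1$.

By (9), the output cycles are i.i.d. with law

$$\mu(w)=G(w)\lambda^{|w|+1}\pi(w).$$

The operator $\lambda\,\partial/\partial\lambda$ multiplies each term $M[xwy]$ by $|w|+1$, so their mean duration is $\ell/q_n$. By Lemma 4(i), the strategy never changes the score of a cycle. Thus $\mathrm E_\mu\ln G=\mathrm E_\nu\ln G$, and

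$$q_nD(\mu\|\pi)/\ell=\ln\lambda+\varphi/\ell. \tag{10}$$

If $\ell>1$, Lemma 3 gives equality in (8). If $\ell=1$, nothing is forged, so $\mu=\nu$ and (10) equals $R(0)$. ∎

### D. Complete Trade-Off and Critical Redundancy

We now give a condition under which admissible pairs trace the whole curve. We measure memory by the cross ratio

$$\chi=\chi(Q)\chi(P),\qquad\chi(A)=\max_{x,x',y,y'}\frac{A(x,y)A(x',y')}{A(x,y')A(x',y)},$$

and the separation of preferences by

$$\Delta=\min_{j<n}\ \min_{x,x'}\frac{Q(x,j+1)/Q(x,j)}{P(x',j+1)/P(x',j)}.$$

The *separation condition* is that the categories be labeled so that

$$\Delta\ge\chi^3. \tag{11}$$

For memoryless chains $\chi=1$, and (11) is just the ordering $q_1/p_1\le\dots\le q_n/p_n$, which relabeling always achieves. If these ratios are distinct, (11) holds for all nearby Markov pairs.

The condition also permits arbitrarily large $\chi$. For any $P$ and any positive matrix $A$, the chain $Q(x,y)\propto A(x,y)t^y$ satisfies it for large $t$, because $\chi$ does not depend on $t$ and $\Delta$ is proportional to $t$.

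**Theorem 7 (Complete trade-off):** Assume (11). For $\lambda\in(0,1]$, let $i(\lambda)$ be the least $i<n$ with $K_i(i,i)>1/\chi$, or $n-1$ if there is none. Then $(\lambda,i(\lambda))$ is admissible.

Let $\varphi(\lambda)$ and $\ell(\lambda)$ be given by (7), and put

$$\rho_{\rm crit}=1-p_n/q_n.$$

Every $\rho\in[0,\rho_{\rm crit}]$ equals $1-1/\ell(\lambda)$ for some $\lambda$, so Theorem 6 gives $R(\rho)$ and an optimal online strategy. Moreover,

$$R(\rho)=\max_{0<\lambda\le1}\{\ln\lambda+(1-\rho)\varphi(\lambda)\}\qquad(0\le\rho\le1), \tag{12}$$

and $R(\rho)=0$ if and only if $\rho\ge\rho_{\rm crit}$.

*Proof:* Write $i=i(\lambda)$ and $\sigma_l=K_l(l,l)$.

*Step 1: Two comparisons.* Let

$$\kappa(x,x')=\max_z\frac{Q(x,z)}{Q(x',z)}\cdot\max_z\frac{P(x',z)}{P(x,z)}.$$

Rows sum to one, so $\kappa\ge1$. Also $\kappa(x,x')\kappa(x',x)\le\chi$, and hence $\kappa\le\chi$. Changing the first letter of every path gives

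$$K_l(x,y)\le\kappa(x,x')K_l(x',y),\qquad g_m(x,y)\le\kappa(x,x')g_m(x',y). \tag{13}$$

The second inequality, for $x,x'\ge i$ and $y>i$, follows from the form of (4). Changing the last letter gives

$$K_l(x,y')\ge\Delta K_l(x,y)\qquad\text{for }y'>y. \tag{14}$$

*Step 2: Condition (5).* There is nothing to prove if $i=1$. Otherwise $\sigma_{i-1}\le1/\chi$. For $j<i-1$, (13) and (14) give

$$K_{i-1}(j,j)\le\chi K_{i-1}(i-1,j)\le(\chi/\Delta)\,\sigma_{i-1}.$$

Hence $K_{i-1}(j,j)\le1/\chi$ for all $j<i$, and

$$\frac{\alpha_j(x,z)}{\beta_j(x,z')}\le\kappa(j,x)K_{i-1}(x,j)\le\kappa(j,x)\kappa(x,j)K_{i-1}(j,j)\le1.$$

*Step 3: Condition (6).* For the starting letter $i$, we have $u_m(i,y)/v_m(i,y)=(a/b)^mK_{i-1}(i,y)$. Parts (ii) and (iii) of Lemma 4 give

$$g_m(i,y)=\tau^mg_0(i,y),\qquad g_0(i,y)=\begin{cases}K_{i-1}(i,y),&a\ge b,\\K_i(i,y),&a<b.\end{cases}$$

By (13), for heavy $x,j,y$,

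$$\frac{g_m(x,j)\,g_{m'}(j,y)}{g_{m+m'}(x,y)}\ge\frac{g_0(i,j)}{\kappa(i,x)\kappa(i,j)\kappa(x,i)}\ge\frac{g_0(i,j)}{\chi^2}.$$

Suppose that $\sigma_i>1/\chi$. If $a\ge b$, (14) gives $g_0(i,j)\ge\Delta a/b\ge\Delta$. If $a<b$, it gives $g_0(i,j)\ge\Delta\sigma_i\ge\Delta/\chi$. In both cases (11) implies (6).

Suppose instead that $\sigma_i\le1/\chi$. Then $i=n-1$, and $n$ is the only heavy letter. Since $\sigma_i=\frac ab\cdot\frac{1-b}{1-a}\le1$, we have $a\le b$. Writing $K=K_{i-1}$ and using (13),

$$h_1(n,n)=\sigma_i\frac{K(n,i)K(i,n)}{K(i,i)}\le\sigma_i\chi K(n,n)\le\frac{u_0(n,n)}{v_0(n,n)}.$$

By Lemma 4(iii), $g_m(n,n)$ is the constant $1/M_{n-1}(n,n)$. This is at least one because $\lambda\le1$, so (6) holds.

*Step 4: Continuity of $\ell(\lambda)$.* For a fixed pivot, each $g_m$ is continuous in $\lambda$. For $g_0$, this follows from $V_t\ge v_0$ and $|V_t(\lambda)-V_t(\lambda')|\le|V_\infty(\lambda)-V_\infty(\lambda')|$. The terms of the series for $\ell$ are $O\big((m+1)\max\{a,b\}^m\big)$, locally uniformly in $\lambda$. So, for each pivot, $\ell$ is continuous and the set of admissible $\lambda$ is closed in $(0,1]$.

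These finitely many closed sets cover $(0,1]$. It remains to show that two pivots admissible at the same $\lambda$ give the same $\ell$.

Let their scores be $G,G'$ and their cycle laws $\mu,\mu'$. The second strategy preserves $G'$ and cannot lower $G$, so

$$D(\mu'\|\mu)=\mathrm E_{\mu'}\ln(G'/G)\le\mathrm E_\nu\ln(G'/G).$$

Adding the symmetric inequality gives $D(\mu'\|\mu)+D(\mu\|\mu')\le0$. Thus $\mu=\mu'$, and the mean durations agree.

*Step 5: Endpoints.* For small $\lambda$, the pivot is $1$ and $a>b$. Also $u_1/v_1$ has order $\lambda^{-2}$, while $u_0/v_0$ has order $\lambda^{-1}$. Hence $g=u/v$, $\mu=\nu$ and $\ell=1$.

At $\lambda=1$, (6) gives $g_0(n,n)\ge1$. This is the score of the empty word, so $G\ge1$. Since $\pi$ and $\mu=G\pi$ are both probability laws, $G=1$ on cycles. Thus $\varphi=0$ and $\ell=q_n/p_n$.

By the intermediate value theorem, every $\rho\in[0,\rho_{\rm crit}]$ is reached. Theorems 2 and 6 then give (12), and $R=0$ on $[\rho_{\rm crit},1]$. Finally, suppose that $R(\rho)=0$ with $\rho\le\rho_{\rm crit}$. Then (10) forces $\mu=\pi$, so $\rho=\rho_{\rm crit}$. ∎

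Under (11), the critical redundancy therefore depends only on the marginals. The optimal strategy removes the user's memory with the same traffic that is needed just to correct the histogram.

### E. Low-Redundancy Case

We now drop (11). The smallest factor by which inserting $j$ between two queries can multiply the likelihood ratio is

$$\gamma_j=\min_{x,y}\frac{Q(x,j)Q(j,y)/Q(x,y)}{P(x,j)P(j,y)/P(x,y)}.$$

Label the categories so that $\gamma:=\gamma_1=\min_j\gamma_j$. The following result extends Proposition 5 of [8], where $\gamma=q_1/p_1$.

**Proposition 8 (Low redundancy):** For all positive $Q$ and $P$, as $\rho\to0$,

$$R(\rho)=(1-\rho)D(Q\|P)+\rho\ln\gamma+O(\rho^2),$$

and the remainder is nonnegative. If $\gamma<\gamma_j$ for all $j>1$, then Theorem 6, with pivot $1$, determines $R$ on an interval $[0,\rho_0]$ with $\rho_0>0$.

*Proof:* The function $G(\omega)=\gamma^{-|\omega|-1}Q[n\omega n]/P[n\omega n]$ is a score. It satisfies (3) with $\lambda=\gamma$, and has $\varphi=D(Q\|P)-\ln\gamma$. Lemma 1 gives the lower bound.

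For the upper bound, choose a cycle $w$ such that $nwn$ contains a transition $(x,y)$ attaining $\gamma_1$. Whenever $w$ occurs, insert $1$ at one fixed such transition with probability $\varepsilon$. Then $\ell=1+q_n\varepsilon$ and

$$D(\mu\|\pi)=D(\nu\|\pi)+\varepsilon\ln\gamma+O(\varepsilon^2).$$

Lemma 3 completes the expansion.

Suppose now that the minimizing category is unique, so that $Q\ne P$. Then $\gamma<1$, since otherwise $\nu\ge\pi$, which forces $Q=P$. Take $i=1$, so that (5) is vacuous.

At $\lambda=\gamma$, every sequence $u/v$ is nondecreasing, so $g=u/v$. The ratio of the two sides of (6) is then at least $\min_{j>1}\gamma_j/\gamma>1$. That ratio is unchanged when each $g_m$ is replaced by $g_m\tau^{-m}$. For $m\ge1$,

$$h_1/\tau\le g_m\tau^{-m}\le\max\{g_0,h_1\}/\tau,$$

and the two bounds have the same limit as $\lambda\downarrow\gamma$. Hence (6) persists, uniformly in $m$ and $m'$, for $\lambda$ slightly above $\gamma$.

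For such $\lambda$, some sequence $u/v$ fails to be nondecreasing, so pivots are forged and $\ell>1$. Since $\ell$ is continuous and $\ell(\gamma)=1$, the corresponding redundancies cover an interval $[0,\rho_0]$. ∎

### F. Low-Risk Case

At the other end of the curve, the user need not be Markov. Let

$$\Gamma(\lambda)=\sum_w\lambda^{|w|+1}\pi(w)$$

be the generating function of the population's return time to $n$, and let $V$ be the variance of that time.

**Proposition 9 (Low risk):** Let $X$ be any stationary ergodic process. Suppose that category $n$ is uniformly dominant: for some $\eta<1$, all $j<n$, all $x$, and every history $X^t$ of positive probability,

$$\frac{\Pr(X_{t+1}=j\mid X^t)}{\Pr(X_{t+1}=n\mid X^t)}\le\eta\,\frac{P(x,j)}{P(x,n)}. \tag{15}$$

Then there is $\rho_1<\rho_{\rm crit}=1-p_n/q_n$ such that, on $[\rho_1,1]$, the limit (2) exists and

$$R(\rho)=\max_{0<\lambda\le1}\{\ln\lambda-(1-\rho)q_n\ln\Gamma(\lambda)\}.$$

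It vanishes exactly for $\rho\ge\rho_{\rm crit}$, and

$$R(\rho)\sim\frac{q_n^2}{2p_n^3V}(\rho_{\rm crit}-\rho)^2\qquad\text{as }\rho\uparrow\rho_{\rm crit}.$$

*Proof:* For a word $\omega$ with $s$ occurrences of $n$, let $G(\omega)=\Gamma(\lambda)^{-s-1}$. This is a score because $\Gamma\le1$. It satisfies (3), where the sum is a renewal probability for the cycle law $\mu(w)=\lambda^{|w|+1}\pi(w)/\Gamma(\lambda)$. Lemma 1 and the ergodic theorem give the lower bound.

Let $\psi(x)=M_{n-1}(x,n)$, which tends to $1$ as $\lambda\to1$. Take $\lambda$ close enough to $1$ that $\psi>\eta$. Let $\alpha_j$ be the left side of (15) for the current authentic history. Let $x$ be the last query sent, initially $n$, and put $\beta_j=P(x,j)\psi(j)/P(x,n)$.

At each step, forge $j<n$ with probability $(\beta_j-\alpha_j)/(1+\sum\beta)$, and otherwise send the next authentic query. We have $\psi(x)=\lambda P(x,n)(1+\sum\beta)$. The computation in Lemma 5 then shows that the output is a Markov chain, which moves from $x$ to $j<n$ with probability $\lambda P(x,j)\psi(j)/\psi(x)$ and to $n$ with probability $\lambda P(x,n)/\psi(x)$.

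Its cycle law is $\mu$, so $\ell=q_n\lambda\Gamma'(\lambda)/\Gamma(\lambda)$. The probability of forging is bounded away from zero, so $\ell>1$. Lemma 3 now matches the lower bound at $\rho=1-1/\ell$.

The function $\ell$ is continuous and strictly increasing, with $\ell(1)=q_n/p_n$. Also, $\mu=\pi$ only at $\lambda=1$. This proves the formula up to $\rho_{\rm crit}$ and locates its first zero. Monotonicity of $F$ in $k$ covers larger $\rho$. The asymptotic expression follows from $\ln\Gamma(e^\theta)=\theta/p_n+V\theta^2/2+O(\theta^3)$. ∎

For Markov users, (15) follows from $\Delta>1$. For memoryless pairs, it says that the largest ratio $q_j/p_j$ is unique, as assumed in [8, Sec. IV-E].

### G. Memoryless Population

Let $P(x,y)=p_y$, and put $\bar p=\sum_{j\le i}p_j$ and $\bar q=\sum_{y>i}q_y$. Suppose that $(\lambda,i)$ is admissible and that no $g_m(x,y)$ depends on $m$. Then

$$g(x,y)=\frac{(1-\lambda\bar p)\,Q_i(x,y)}{\lambda p_y},\qquad\ell=\frac{\bar q}{1-\lambda\bar p}.$$

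Eliminating $\lambda$ from (8) gives

$$R(\rho)=\big(1-(1-\rho)\bar q\big)\ln\frac{1-(1-\rho)\bar q}{\bar p}+\sum_{y>i}(1-\rho)q_y\ln\frac{(1-\rho)q_y}{p_y}+(1-\rho)\,\bar q\,I_i, \tag{16}$$

where $I_i$ is the mutual information between successive heavy authentic queries. The first two terms form the expression in Theorem 4 of [8]. The third is the exact cost of memory in this regime.

Suppose that the user is also memoryless, with ordered ratios. The $i$-th interval of [8] is

$$\frac{q_i}{p_i}\le\frac{\lambda}{1-\rho}\le\frac{q_{i+1}}{p_{i+1}},\qquad\lambda=\frac{1-(1-\rho)\bar q}{\bar p}.$$

On it, $\alpha_j/\beta_j\le a/b\le1$, and $g_m(x,y)=(1-\rho)q_y/(\lambda p_y)\ge1$ for heavy $y$. The pair is therefore admissible, and (16) with $I_i=0$ recovers that theorem.

## V. SIMPLE, CONCEPTUAL EXAMPLES

In both examples $n=2$, and the population is i.i.d. and uniform.

### A. A Persistent User

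Let $Q(1,1)=1/3$ and $Q(2,2)=5/6$, so that $q=(1/5,4/5)$. Here $\Delta=2$ and $\chi=5/2$, so (11) fails. Nevertheless, Theorem 6 gives the whole curve.

With pivot $1$ and $b=\lambda/2$, we have $u_0=5/6$, $u_m=3^{-m-1}$ for $m\ge1$, and $v_m=b^{m+1}$. For $\lambda\le2/3$, we find $g_0\ge1$ and $g_m=\max\{g_0,\tau^{m+1}\}$ for $m\ge1$. For $\lambda\ge2/3$, Lemma 4(iii) gives $g_m=(1-b)/b\ge1$. Condition (6) holds in both cases.

Forgery begins at $\lambda=\gamma=4/15$, with $R(0)\simeq0.205$ and $R'(0)\simeq-1.53$. The histogram model (1) gives $0.193$ and $-1.11$ instead.

At first, only short gaps between successive 2's are lengthened. At $\lambda=1/2$, for example, $\rho=8/113$ and $R\simeq0.124$, and gaps of two or more letters are left alone. The range of affected gaps grows without bound as $\lambda\uparrow2/3$, which corresponds to $\rho=1/6$.

On $[1/6,3/8]$ the user's memory is fully hidden, and $R(\rho)=\ln2-H_2\big(\tfrac45(1-\rho)\big)$, where $H_2$ is the binary entropy. The risk vanishes at $\rho=3/8$, whereas blind forgery leaves positive risk at every $\rho<1$.

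### B. An Alternating User

Let the user change category with probability $f\in(1/2,1)$. Then $q=p$, and (1) reports no risk.

For $t\ge1$, the number $t$ raised to the count of category changes is a score. Lemma 1 gives

$$R(\rho)\ge\ln\frac2{1+t}+(1-\rho)f\ln t.$$

Taking $t$ slightly above $1$ shows that $R(\rho)>0$ for $\rho<1-1/(2f)$.

Thus the formula for $\rho_{\rm crit}$ can fail with $\chi$ arbitrarily close to $1$. Theorem 7 needs some hypothesis beyond weak memory.

## VI. CONCLUDING REMARKS

For positive Markov chains satisfying the separation condition, we have determined the whole trade-off between privacy risk and redundancy. Water filling over categories is replaced by three operations: light categories are padded, the pivot count is adjusted by isotonic regression, and heavy categories are left alone. The same weights that define the strategy give the attacker a score that no insertion can lower, which proves that knowledge of future queries does not help.

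The condition $\Delta\ge\chi^3$ is sufficient but not necessary, and we have not optimized its exponent. Theorem 6 can be applied outside it by checking (5) and (6). The whole curve for arbitrary chains remains open, as does the optimality of online strategies in that generality. Like [8], our model assumes known statistics and ignores the timing and volume of traffic.
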